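# Fractional binomial distribution as a zero-inflated binomial mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractional binomial (FB) distribution obtains its excess zeros from dependence among trials, whereas zero-inflated models obtain them from differences among subjects. This paper asks whether the two mechanisms can be told apart from the counts. We construct an explicit zero-inflated binomial mixture whose distance from the FB distribution is exponentially small in the number of trials $N$, and in which asymptotically all zeros are structural. We then find a sharp threshold $c_*(p,H)$ for the dependence parameter. For large $N$, the FB distribution is exactly a binomial mixture if $c<c_*$, and it is not one if $c>c_*$. The construction also shows that the stationary Markov binomial distribution with positive correlation is a binomial mixture for every $N$.

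## 1. Introduction

Overdispersion and excess zeros in bounded counts are usually explained in one of two ways. In the first, trials are independent but the success probability varies among subjects, and subjects whose success probability is zero produce structural zeros [5, 8]. In the second, the subjects are alike but their trials are dependent. The problem of separating heterogeneity from dependence goes back at least to Feller [4].

Lee and Breece [11] built a regression model of the second kind from the fractional binomial (FB) distribution of Lee [9]. Their model has no separate component for structural zeros, yet it fitted two datasets better than several zero-inflated models. It is natural to ask whether the FB distribution has a shape that heterogeneity cannot produce, or whether it is itself a zero-inflated binomial mixture.

In this work, we show that the answer depends on the strength of the dependence. For large $N$, the FB distribution is exactly such a mixture below an explicit critical value of $c$. Above that value it is not a mixture, but the number of counts needed to detect the difference is exponential in $N$. Both results come from a nonnegative latent variable that acts as a random success probability, except that it can exceed one.

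Wood [15] computed the proportion of distributions on $\{0,\dots,N\}$ that are binomial mixtures. Liggett, Steif and Tóth [12] studied the mixture property for mean-field models, in which the trials are already exchangeable. For serially dependent trials, the moments and waiting times of the FB model were studied in [10], and the shape and approximation of the Markov binomial distribution in [3, 16]. The closest representation known to us is due to Heinävaara [6]: for positive semidefinite matrices $A,B$, the polynomial $\operatorname{tr}(A+tB)^N$ is a positive mixture of powers $(a+bt)^N$ with $a,b\ge0$. This gives the mixture property for a positively correlated two-state chain closed into a cycle, and it suggested our construction. It does not cover the stationary sequences considered here, and our proofs do not use it.

Section 2 reviews the two models. Section 3 constructs the latent variable, and Section 4 establishes the threshold. Examples and consequences for regression are given in Section 5, and Section 6 concludes.

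## 2. Binomial mixtures and the fractional binomial distribution

Let $\beta_x(k)=\binom Nk x^k(1-x)^{N-k}$. A count $Y$ is a *binomial mixture*, written $Y\sim\mathrm{Bin}(N,Q)$, if
$$P(Y=k)=E\beta_Q(k),\qquad k=0,\dots,N,\tag{2.1}$$
for a random variable $Q\in[0,1]$. The event $Q=0$ is a structural zero. For any real $Q$ with $N$ finite moments, (2.1) is equivalent to
$$E\binom Yk=\binom Nk EQ^k,\qquad k=1,\dots,N,\tag{2.2}$$
since both say that $E(1+t)^Y=E(1+tQ)^N$.

We use the following moment criterion [7, Chapter II]. If a linear functional on polynomials of degree at most $N$ is nonnegative on those that are nonnegative on $[0,1]$, then it is integration against a positive measure on $[0,1]$.

The generalized Bernoulli process (GBP) of [9] is the stationary binary sequence with
$$P(\xi_{i_0}=\cdots=\xi_{i_k}=1)=p\prod_{j=1}^k u(i_j-i_{j-1}),\qquad i_0<\cdots<i_k,\tag{2.3}$$
where $u(\tau)=p+c\tau^{-s}$ and $s=2-2H$. The FB variable is $B_N=B_N(p,H,c)=\xi_1+\cdots+\xi_N$. We write $u_n=u(n)$ and leave out the binomial case $c=0$.

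**Assumption 2.1.** $p,H\in(0,1)$ and
$$0<c<\bar c=\tfrac12\Big(2^{2H-2}-2p+\sqrt{4p-p2^{2H}+2^{4H-4}}\Big).$$

Here $\bar c$ is the positive root of $u_1^2=u_2$, so that $u_1^2<u_2<u_1<1$. In particular, the further condition $c<1-p$ of [9, 11] holds automatically. We denote by $\Delta_N$ the total variation distance from the law of $B_N$ to the set of binomial mixtures.

Summing (2.3) over the positions of $k\ge1$ successes gives, for any $u$,
$$\sum_{N\ge k}E\binom{B_N}k z^{N-k}=\frac{pM(z)^{k-1}}{(1-z)^2},\qquad M(z)=\sum_{n\ge0}u_{n+1}z^n.\tag{2.4}$$

## 3. Latent success probability

### 3.1. Construction

The construction needs only that $u$ is completely monotone.

**Assumption 3.1.** The binary sequence satisfies (2.3) with $u(\tau)=\int_{(0,1]}x^{\tau-1}d\mu(x)<\infty$ for $\tau>0$, where $\mu$ is a positive measure, $\mu(\{1\})=p>0$ and $\mu((0,1))>0$.

Put $\bar q=u(0+)\in(p,\infty]$. For the GBP, $\mu=p\delta_1+c(-\ln x)^{s-1}dx/\Gamma(s)$ and $\bar q=\infty$. We have $M(z)=\int(1-xz)^{-1}d\mu(x)$, and we define
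$$V(z)=zM(z),\qquad \phi(z)=\frac1{M(z)},\qquad R(z)=\frac{\phi(z)}{1-z}=\sum_{n\ge0}r_nz^n,\qquad \psi(y)=yM(-y).$$
Since $v/(1+v)\le v^\varepsilon$ for $v>0$ and $0<\varepsilon\le1$,
$$\psi(y)\le p+(u(\varepsilon)-p)\,y^\varepsilon,\qquad y>0.\tag{3.1}$$

Let $\mathcal H$ be the class of functions $\int(1-xz)^{-1}d\sigma(x)$, where $\sigma$ is a finite positive measure on $[0,1]$. By [13, Theorem 1], a function belongs to $\mathcal H$ if and only if it is analytic on $\mathbb C\setminus[1,\infty)$, is nonnegative on $(-\infty,1)$, and has nonnegative imaginary part in the upper half-plane.

The function $1/R(z)=\int\frac{1-z}{1-xz}d\mu(x)$ has negative imaginary part in the upper half-plane, and it decreases from $\bar q$ to $p$ on $(-\infty,1)$. Hence $R\in\mathcal H$, with a measure $\nu$ that has no atom at $1$ and charges $(0,1)$. It follows that $\operatorname{Im}\phi\le0$ in the upper half-plane and that
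$$-\phi'(z)=\int\frac{1-x}{(1-xz)^2}\,d\nu(x).\tag{3.2}$$
On $(-\infty,1)$, this increases strictly from $\nu(\{0\})=1/\bar q$ to $R(1-)=1/p$.

Set $\phi(1)=0$. For $0\le q<\bar q$, let
$$Z_q(z)=z+q\phi(z),\qquad \lambda(q)=\max_{z\le1}Z_q(z).$$
The function $Z_q$ is concave, tends to $-\infty$ as $z\to-\infty$, and equals $1$ at $z=1$. Its maximizer $z_q$ is $1$ if $q\le p$, and is the root of $1+q\phi'(z)=0$ otherwise. Let $\omega(t,q)$, $t<\lambda(q)$, be the inverse of $Z_q$ on $(-\infty,z_q)$. It is real analytic in $(t,q)$. Since $Z_q\ge1$ on $[z_q,1]$, for $t,z<1$ we have
$$z<\omega(t,q)\iff Z_q(z)<t\iff q<(t-z)M(z).\tag{3.3}$$
Inverse functions of this type are familiar from subordination in free probability [2].

**Lemma 3.2.** *i) $\omega_t\ge1$, and all higher derivatives of $\omega$ in $t$ are nonnegative.*

*ii) If $A\in\mathcal H$, then $A(\omega(\cdot,q))\in\mathcal H$, and its measure is supported in $[0,1/\lambda(q)]$.*

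*Proof.* We have $\omega_t=1/(1+q\phi'(\omega))$. By (3.2), the function $1/(1+q\phi')$ is at least $1$ and has nonnegative derivatives of all orders on $(-\infty,z_q)$. Part i) follows by induction.

For ii), put $\omega_0(t)=t$ and $\omega_{j+1}(t)=t-q\phi(\omega_j(t))$. Each $\omega_j$ is analytic off $[1,\infty)$ and maps each open half-plane and $(-\infty,1)$ into itself. Therefore $A\circ\omega_j\in\mathcal H$.

For real $t<1$, the map $z\mapsto t-q\phi(z)$ is nondecreasing, and its only fixed point in $(-\infty,1)$ is $\omega(t,q)\le t$. Since $\omega_1(t)\le t$, the sequence $\omega_j(t)$ decreases to $\omega(t,q)$. The measures of $A\circ\omega_j$ have mass at most $A(0)$, and any weak limit of them represents $A\circ\omega$.

Finally, $A\circ\omega$ has nonnegative Taylor coefficients and is analytic on $[0,\lambda(q))$. By Pringsheim's theorem its radius of convergence is at least $\lambda(q)$, which gives the support. ∎

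**Theorem 3.3.** *Under Assumption 3.1, there are random variables $0\le Q_N\le\bar q$ such that*
$$\sum_{N\ge0}t^NE(Q_N-q)_+=\frac p{1-\omega(t,q)},\qquad 0\le t<1,\quad 0\le q<\bar q.\tag{3.4}$$
*For every $N\ge1$, they have the following properties.*

*i) $P(B_N=k)=E\beta_{Q_N}(k)$ for $k=0,\dots,N$.*

*ii) $P(Q_N=0)=\pi_N:=p\sum_{n>N}r_n$, and on $(0,\bar q)$ the variable $Q_N$ has density*
$$g_N(q)=p(N+1)\,[t^{N+1}]\,R(\omega(t,q))^2\,\omega_t(t,q),$$
*where $[t^n]$ denotes the coefficient of $t^n$.*

*iii) $E(Q_N-\psi(y))_+^N\le M(-y)^N$ for all $y>0$.*

*Proof.* Let $G=p/(1-\omega)$ and $C_N(q)=[t^N]G\ge0$. Differentiating $\omega+q\phi(\omega)=t$ gives $\omega_q=-\phi(\omega)\omega_t$. Also, $\partial_q(A(\omega)\omega_t)=\partial_t(A(\omega)\omega_q)$ for any smooth $A$. Therefore
$$-G_q=\frac{pR(\omega)\omega_t}{1-\omega},\qquad G_{qq}=p\,\partial_t\big(R(\omega)^2\omega_t\big).$$
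By Lemma 3.2, both functions have nonnegative coefficients. Thus $C_N$ is nonincreasing and convex, with $C_N''=g_N$. Since $\omega(t,0)=t$ and $R(1-)=1/p$, we have $-C_N'(0)=1-\pi_N$.

By (3.3) and the inequality $(t-z)M(z)<1/R(z)\le\bar q$, we have $\omega(t,q)\to-\infty$ as $q\uparrow\bar q$. Hence $C_N(q)\le2^NG(1/2,q)\to0$. We may therefore define $Q_N$ by $P(Q_N>q)=-C_N'(q)$ on $[0,\bar q)$ and $0\le Q_N\le\bar q$. This proves (3.4) and ii).

Let $k\ge2$ and $0\le a<\bar q$. We use the identity
$$(x-a)_+^k=k(k-1)\int_a^\infty(q-a)^{k-2}(x-q)_+\,dq$$
and write $G=p\int_{-\infty}^\omega(1-z)^{-2}dz$. Tonelli's theorem and (3.3) give
$$\sum_{N\ge0}t^NE(Q_N-a)_+^k=kp\int_{-\infty}^{\omega(t,a)}\big((t-z)M(z)-a\big)^{k-1}\frac{dz}{(1-z)^2}.$$
The integral is finite by (3.1) with small $\varepsilon$. Since $(t-z)M(z)-a=M(z)(t-Z_a(z))$, the substitution $z=\omega(v,a)$ turns the right side into
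$$kp\int_{-\infty}^t(t-v)^{k-1}\,\frac{M(\omega(v,a))^{k-1}\,\omega_t(v,a)}{(1-\omega(v,a))^2}\,dv.$$
Differentiating $k$ times in $t$, we obtain
$$\sum_{N\ge k}\binom NkE(Q_N-a)_+^k\;t^{N-k}=\frac{pM(\omega)^{k-1}\omega_t}{(1-\omega)^2},\qquad\omega=\omega(t,a).\tag{3.5}$$
For $k=1$, this is the derivative of (3.4).

With $a=0$, the right sides of (3.5) and (2.4) agree, and i) follows from (2.2).

With $a=\psi(y)$ and $t=0$, we have $\omega=-y$. Since $Z_a=\phi\cdot(V+a)$, we also have $\omega_t=M(-y)/V'(-y)$. Taking $k=N$ in (3.5) gives
$$E(Q_N-\psi(y))_+^N=\frac{pM(-y)^N}{(1+y)^2V'(-y)}.$$
Now iii) follows from $V'(-y)=\int(1+xy)^{-2}d\mu(x)\ge p/(1+y)^2$. ∎

**Corollary 3.4.** *Under Assumption 3.1, if $u(0+)\le1$, then $B_N$ is a binomial mixture for every $N$.*

The corollary applies to a stationary two-state Markov chain with lag-one correlation $\varrho\in(0,1)$, for which $u(\tau)=p+(1-p)\varrho^\tau$. By the spectral theorem, it also applies to the visits to one state of any stationary, irreducible, reversible finite Markov chain in continuous time, observed at equally spaced times.

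### 3.2. Distance to the binomial mixtures

From now on we consider the GBP, for which $Q_N$ can exceed one.

**Theorem 3.5.** *Under Assumption 2.1, for every $N\ge1$,*
$$\Delta_N\le d_{TV}\big(B_N,\mathrm{Bin}(N,\min(Q_N,1))\big)\le\tfrac12\theta^N,$$
*where*
$$\theta=\inf_{y>0:\ \psi(y)<1}M(-y)\max\Big\{2,\frac1{1-\psi(y)}\Big\}\le p+c(2-2^{2H-2})<1.$$

*Proof.* For $x>1$ and $\psi(y)<1$,
$$\sum_k|\beta_x(k)-\beta_1(k)|=(2x-1)^N-1,\qquad 2x-1\le\max\Big\{2,\frac1{1-\psi(y)}\Big\}(x-\psi(y)).$$
The bound on the distance follows from Theorem 3.3 i) and iii). Since $2/(1+x)\le2-x$ on $[0,1]$,
$$2\psi(1)=2M(-1)\le2u_1-u_2<2u_1-u_1^2<1.$$
The choice $y=1$ thus gives $\theta\le2u_1-u_2=p+c(2-2^{2H-2})$. ∎

### 3.3. Structural zeros

The atom of $Q_N$ accounts for almost all zeros of the FB distribution. The order of $P(B_N=0)$, up to a slowly varying factor, also follows from the waiting-time tail in [10, Theorem 3.4].

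**Theorem 3.6.** *Under Assumption 2.1, $\pi_N\sim P(B_N=0)\sim(c/p)N^{2H-2}$ as $N\to\infty$.*

*Proof.* Suppose that $(w_j)_{j\ge0}$ is a nonincreasing probability sequence whose tails $\bar w_N=\sum_{j>N}w_j$ satisfy
$$\bar w_N=\sum_{j=0}^Nw_je_{N-j},\qquad 0\le e_n\sim(c/p)n^{-s}.\tag{3.6}$$
By dominated convergence, the terms with $j\le N/2$ sum to $(1+o(1))e_N$. For $j>N/2$, monotonicity gives $w_j=O(\bar w_{\lfloor N/4\rfloor}/N)$, so the other terms sum to $o(\bar w_{\lfloor N/4\rfloor})$. By induction $N^s\bar w_N$ is bounded, and therefore $\bar w_N\sim e_N$.

Write $M(z)=p/(1-z)+cK(z)$, where $K(z)=\sum_{n\ge0}(n+1)^{-s}z^n$. Then $(1-pR)/(1-z)=cKR$. This is (3.6) with $w_j=pr_j=p\int x^jd\nu$ and $\bar w_N=\pi_N$.

Next let $w_j=P(\xi_1=\cdots=\xi_j=0,\ \xi_{j+1}=1)$, which is nonincreasing by stationarity. By inclusion-exclusion and (2.4), its generating function is
$$w(z)=\frac p{(1-z)(1+V(z))}=\frac1{1+(1-z)e(z)},\qquad e(z)=\frac{1-p+czK(z)}p.$$
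Thus $w(1-)=1$ and $(1-w)/(1-z)=we$. This is (3.6) with $\bar w_N=P(B_{N+1}=0)$. ∎

## 4. Threshold for an exact representation

The law of $B_N$ determines only the first $N$ moments of $Q_N$. It is a binomial mixture exactly when these moments can also be realized on $[0,1]$.

### 4.1. The critical value

On $[0,\infty)$, the function $\lambda$ is convex, nondecreasing and continuously differentiable, with $\lambda'(q)=\phi(z_q)$. Also, $\lambda(q)/q\to\infty$, because $\phi(z)\to\infty$ as $z\to-\infty$. Put $W=\ln\lambda$. Then $W=0$ on $[0,p]$, and
$$W'(q)=\frac1{q+V(z_q)},\qquad q>p.\tag{4.1}$$
Since $\phi'(0)=-u_2/u_1^2$, the point $z_q$ has the sign of $u_1^2/u_2-q$. Define
$$J(b)=\frac1\pi\int_0^bW'(q)\sqrt{\frac q{b-q}}\,dq.$$
These definitions make sense for every $c>0$. In terms of the polylogarithm $L(z)=zK(z)=\operatorname{Li}_s(z)$,
$$J(1)=\frac1\pi\int_p^1\frac1{q+V(z_q)}\sqrt{\frac q{1-q}}\,dq,\qquad V(z)=\frac{pz}{1-z}+cL(z),\tag{4.2}$$
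where $z_q$ maximizes $z+qz/V(z)$ over $z<1$.

**Lemma 4.1.** *Fix $p,H\in(0,1)$. Then $J(1)$ is continuous and strictly decreasing in $c$, and it equals $1$ at a unique point $c_*=c_*(p,H)\in(0,\bar c)$. Moreover, $c^2\lambda(1)\to\infty$ as $c\to0$.*

*Proof.* We first show that
$$\frac{V'(z)}{K(z)}=\frac p{(1-z)^2K(z)}+c\,\frac{zL'(z)}{L(z)}\tag{4.3}$$
has a positive derivative on $(-\infty,1)$. Since $K\in\mathcal H$, the function $(1-z)K(z)$ is positive and nonincreasing, so the first term has a positive derivative.

For $z=\pm e^\tau$, the ratio $zL'/L$ is the derivative of $\ln|L|$ in $\tau$. The function $L(e^\tau)$ is a positive sum of exponentials and hence log-convex. The function
$$-L(-e^\tau)=\frac1{\Gamma(s+1)}\int_0^\infty x^s\frac{e^{x-\tau}}{(1+e^{x-\tau})^2}\,dx$$
is a convolution of log-concave functions and hence log-concave. Thus $zL'/L$ is nondecreasing in $z$ on both sides of $0$, and it is analytic at $0$. This proves the claim.

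The map $V$ is an increasing bijection from $(-\infty,1)$ to $\mathbb R$. Put $\Phi(v,c)=\phi(z)=z/v$, where $z=V^{-1}(v)$. Then $\partial_c\ln\Phi=-K(z)/V'(z)$, so $\partial_v\partial_c\ln\Phi>0$ by (4.3).

Fix $q>p$. On $v>-q$, the function $\ln Z_q=\ln(q+v)+\ln\Phi(v,c)$ has a positive derivative exactly to the left of its maximizer $v(c)=V(z_q)$. If $c_1<c_2$, its derivative at $(v(c_1),c_2)$ is positive, so $v(c_2)>v(c_1)$. Also, $v(c)$ is continuous by the implicit function theorem. By (4.2) and dominated convergence, $J(1)$ is continuous and strictly decreasing.

At $c=\bar c$, we have $z_q>0$ for $p<q<1$, and therefore
$$J(1)<\frac1\pi\int_0^1\frac{dq}{\sqrt{q(1-q)}}=1.$$
For small $c$, (3.1) with $y=c^{-3}$ and $\varepsilon=1/6$ gives
$$\lambda(1)\ge Z_1(-y)\ge c^{-3}\Big(\frac1{p+36\sqrt c}-1\Big).$$
Hence $c^2\lambda(1)\to\infty$ and $J(1)\ge\sqrt p\,W(1)/\pi\to\infty$ as $c\to0$. ∎

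### 4.2. Large deviations and the equilibrium measure

The function $W$ is the rate of decay of the law of $Q_N$. Put $a_n(q)=[t^n]R(\omega(t,q))$. By Lemma 3.2 and Theorem 3.3 ii),
$$g_N(q)\ge p(N+1)\,a_0(q)\,a_{N+1}(q).\tag{4.4}$$

**Lemma 4.2.** *Let Assumption 2.1 hold, and let $I\subset[0,\infty)$ be a compact interval.*

*i) $g_N(q)\ge e^{-NW(q)-o(N)}$ uniformly on $I$.*

*ii) For continuous $\chi$, $\ E[e^{N\chi(Q_N)};Q_N\in I]\le\exp\big(N\max_I(\chi-W)+o(N)\big)$.*

*iii) For $T\ge1$ and $N\ge1$, $\ E[Q_N^N;Q_N\ge T]\le(T/\lambda(T))^N$.*

*Proof.* i) By Lemma 3.2, $a_n(q)=\int x^nd\sigma_q$ for a measure $\sigma_q$ on $[0,1/\lambda(q)]$. The right endpoint belongs to its support, because
$$\partial_t^2R(\omega)\ge R''(\omega)\,\omega_t^2\to\infty\quad\text{as }t\uparrow\lambda(q).$$
Indeed, if $q>p$, then $\omega_t\to\infty$. If $q\le p$, then $\omega\to1$, and $R''(1-)=\infty$ by Theorem 3.6 since $s<2$.

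It follows that the continuous functions $(a_n/a_0)^{1/n}$ increase to the continuous function $1/\lambda$. By Dini's theorem the convergence is uniform on $I$, and (4.4) gives i).

ii) Lemma 3.2 ii), applied to (3.4), gives
$$E(Q_N-q)_+\le\frac{p\,e^{-NW(q)}}{1-\omega(0,q)}\le e^{-NW(q)}.$$
For $q\ge1/N$ we have $P(Q_N\ge q)\le NE(Q_N-q+1/N)_+$. Since $W$ is locally Lipschitz and $W(0)=0$, we get $P(Q_N\ge q)=O(Ne^{-NW(q)})$ uniformly on $I$. Now divide $I$ into $N$ equal intervals and sum.

iii) Since $T>u_1^2/u_2$, the number $y=-z_T$ is positive, and $\lambda(T)=(T-\psi(y))/M(-y)$. For $x\ge T$ we have $x\le T(x-\psi(y))/(T-\psi(y))$. Apply Theorem 3.3 iii). ∎

We use the following facts from weighted potential theory [14, Theorems I.1.3, I.4.8, I.5.1 and III.2.1]. They hold for any continuous $W$ on $[0,\infty)$ with $W(x)-\ln x\to\infty$. There are a compactly supported probability measure $m$ on $[0,\infty)$ and a constant $F$ such that
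$$h(x)=F+\int\ln|x-y|\,dm(y)$$
is finite and continuous, $h\le W$ on $[0,\infty)$, and $h=W$ on $\operatorname{supp}m$. Moreover, every polynomial $f$ of degree at most $N$ satisfies
$$|f(x)|\le e^{Nh(x)}\max_{\operatorname{supp}m}|f|e^{-NW}.\tag{4.5}$$

The next lemma identifies the support of $m$. Its convexity argument is of a known kind (see [1]), and $J(b)=1$ is the Mhaskar–Rakhmanov–Saff equation [14, Chapter IV].

**Lemma 4.3.** *The support of $m$ is an interval $[0,b_*]$, and $h<W$ on $(b_*,\infty)$. For $b>0$, the difference $J(b)-1$ has the sign of $b-b_*$.*

*Proof.* The measure $m$ has no atoms, since $h$ is finite. Off its support, the Cauchy–Schwarz inequality gives
$$(e^h)''=e^h\Big[\Big(\int\frac{dm(y)}{x-y}\Big)^2-\int\frac{dm(y)}{(x-y)^2}\Big]<0.$$
At the endpoints of a gap in the support, $e^h$ would equal the convex function $\lambda=e^W$. It would then exceed $\lambda$ inside the gap, which is impossible. If the support began at $a>0$, then $h(0)>h(a)=W(a)\ge W(0)$, which is also impossible. Hence the support is $[0,b_*]$.

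For $x'>b_*$, let $\kappa=e^{W(x')-h(x')}\ge1$. The function $\lambda-\kappa e^h$ is strictly convex on $[b_*,x']$ and nonpositive at both endpoints, so it is negative inside. Thus $W-h$ is strictly increasing, and therefore positive, on $(b_*,\infty)$.

Let $X$ have the arcsine density $1/(\pi\sqrt{x(1-x)})$, and put $S(b)=EW(bX)$. Then $J(b)=bS'(b)$, which is continuous. The classical formula for the arcsine potential is
$$E\ln|bX-y|=\begin{cases}\ln(b/4),&0\le y\le b,\\[2pt] 2\ln\dfrac{\sqrt y+\sqrt{y-b}}2,&y>b.\end{cases}$$
For $b<b'<b_*$, it gives $S(b')-S(b)\le m([0,b'])\ln(b'/b)$. Hence $J(b)\le m([0,b])<1$. For $b>b_*$, it gives
$$S(b)=F+\ln(b/4)+E(W-h)(bX).$$
By Fatou's lemma, $J(b)\ge1+E[bX\,(W-h)'(bX);\,bX>b_*]>1$. ∎

### 4.3. The threshold theorem

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $c_*\in(0,\bar c)$ be the value of $c$ at which the integral (4.2) equals $1$.*

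*i) If $c<c_*$, then for all sufficiently large $N$ there is $\widetilde Q_N\in[0,1]$ such that*
$$B_N\sim\mathrm{Bin}(N,\widetilde Q_N),\qquad P(\widetilde Q_N=0)\ge\pi_N.$$
*In particular, the proportion of zeros that are structural tends to one.*

*ii) There is $c_0(p,H)>0$ such that, if $c<c_0$, this representation holds for every $N\ge1$.*

*iii) If $c>c_*$, then for all sufficiently large $N$, $B_N$ is not a binomial mixture, and*
$$e^{-CN}\le\Delta_N\le\tfrac12\theta^N$$
*for a constant $C=C(p,H,c)$.*

*Proof.* For i) and ii), it suffices to show that
$$E[|f(Q_N)|;Q_N>1]\le\int_0^1f(q)g_N(q)\,dq\tag{4.6}$$
for every polynomial $f\not\equiv0$ of degree at most $N$ that is nonnegative on $[0,1]$. The moment criterion then represents $f\mapsto E[f(Q_N);Q_N>0]$ by a positive measure on $[0,1]$. Adding the atom $\pi_N$ at zero gives a probability law with the same first $N$ moments as $Q_N$. The statement about zeros follows from Theorem 3.6.

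Let $I$ be an interval, and let $x\mapsto\tilde x$ be the affine map taking $I$ onto $[-1,1]$. The Legendre polynomial of degree $k$ is bounded by $1$ on $[-1,1]$ and by $(2|\tilde x|)^k$ outside. Expanding $f$ in these polynomials gives
$$|f(x)|\le\frac{(N+1)^2}{|I|}\Big(\int_I|f|\Big)\times\begin{cases}1,&x\in I,\\(2|\tilde x|)^N,&x\notin I.\end{cases}\tag{4.7}$$

i) By Lemmas 4.1 and 4.3, $b_*<1$. Normalize $f$ so that the maximum of $fe^{-NW}$ on $[0,b_*]$ is $1$. Apply (4.7) on a subinterval of $[0,b_*]$ of length $1/N$ that contains a maximizer. With Lemma 4.2 i), this gives
$$\int_0^1fg_N\ge e^{-o(N)},$$
uniformly in $f$.

By (4.5), $|f|\le e^{Nh}$, and $h(x)\le F+\ln x$ for $x\ge1$. Choose $T>1$ with $e^FT/\lambda(T)\le1/2$. By Lemma 4.3, $\gamma=\min_{[1,T]}(W-h)$ is positive. Lemma 4.2 ii) and iii) give
$$E[|f(Q_N)|;Q_N>1]\le e^{-\gamma N+o(N)}+2^{-N},$$
again uniformly in $f$. Hence (4.6) holds for large $N$.

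ii) Let $I=[0,p/2]$ and $\delta=r_1/r_0=c(1-2^{-s})/(p+c)$. By Jensen's inequality and $r_0=1/u_1>1$, we have $r_n\ge\delta^n$. For $q\in I$ we have $q<M(-1)$, so $\omega(0,q)>-1$ by (3.3). Lemma 3.2 i) then gives
$$a_n(q)\ge\frac{R^{(n)}(-1)}{n!}=\int\frac{x^n\,d\nu(x)}{(1+x)^{n+1}}\ge2^{-n-1}\delta^n.$$
By (4.4), the right side of (4.6) is at least $p(N+1)2^{-N-3}\delta^{N+1}\int_If$.

For $x>1$ we have $2|\tilde x|\le8x/p$. By (4.7) and Lemma 4.2 iii), the left side of (4.6) is at most
$$\frac{2(N+1)^2}p\Big(\frac8{p\lambda(1)}\Big)^N\int_If.$$
The ratio of the second bound to the first is
$$\frac{16(N+1)}{p^2\delta}\Big(\frac{16}{p\delta\lambda(1)}\Big)^N\le\Big(\frac{512}{p^3\delta^2\lambda(1)}\Big)^N.$$
Thus (4.6) holds for every $N\ge1$ whenever $p^3\delta^2\lambda(1)\ge512$. By Lemma 4.1, this is true for all small $c$.

iii) Now $b_*>1$. Let $m_1$ be the image of $m$ under $y\mapsto\min(y,1)$, and put $h_1(x)=F+\int\ln|x-y|\,dm_1(y)$. For $0\le x\le1<y$ we have $(1-x)/(y-x)\le1/y$. Therefore
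$$h_1\le W-\gamma\ \text{ on }[0,1],\qquad\text{where now }\gamma=\int_{y>1}\ln y\,dm(y)>0.$$
On the other hand, the mass has been moved away from $b_*$, so $h_1(b_*)>h(b_*)=W(b_*)$. Hence $h_1\ge W$ on some interval $I=[b_*,b_*+\varepsilon]$.

Let $d=\lfloor(N-1)/2\rfloor$. Choose points $y_1,\dots,y_d\in[0,1]$, depending on $N$, whose empirical measures converge weakly to $m_1$. Put
$$f_N(x)=(1-x)\prod_{j=1}^d(x-y_j)^2.$$
This polynomial is nonnegative on $[0,1]$ and negative on $(1,\infty)$.

If $x_N\to x$ in $[0,1]$, upper semicontinuity of the logarithmic kernel gives
$$\limsup_{N\to\infty}\frac1d\sum_j\ln|x_N-y_j|\le h_1(x)-F.$$
On $I$, the same averages converge uniformly to $h_1-F$. Thus, with uniform error terms,
$$f_N\le e^{N(W-F-\gamma)+o(N)}\ \text{ on }[0,1],\qquad -f_N\ge e^{N(W-F)-o(N)}\ \text{ on }I.$$
By Lemma 4.2 i) and ii), for some $C$ and all large $N$,
$$Ef_N(Q_N)\le e^{-N(F+\gamma)+o(N)}-e^{-NF-o(N)}\le-2e^{-CN}.$$

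Write $f_N(x)=\sum_kD_N(k)\beta_x(k)$. Up to sign, $f_N$ is a product of at most $N$ factors $x-y$ with $y\in[0,1]$. Take $N$ independent Bernoulli$(x)$ variables, replace $x$ in each factor by a different one of them, and condition on the sum of all $N$ being $k$. The conditional expectation is $D_N(k)$, so $|D_N|\le1$.

By Theorem 3.3 i),
$$ED_N(B_N)=Ef_N(Q_N)\le-2e^{-CN}.\tag{4.8}$$
Every binomial mixture $Y\sim\mathrm{Bin}(N,Q)$ has $ED_N(Y)=Ef_N(Q)\ge0$. Hence $\Delta_N\ge e^{-CN}$. The upper bound is Theorem 3.5. ∎

## 5. Examples and consequences for regression

### 5.1. Examples

The mixture property can already fail with four trials. The parameters $(p,H,c)=(0.8,0.5,0.12)$ satisfy Assumption 2.1. For $N=4$, equations (2.2) and (2.3) require
$$(EQ,EQ^2,EQ^3,EQ^4)=0.8\times(1,\ 133/150,\ 0.8188,\ 0.778688).$$
These values give $E[Q(1-Q)(Q-0.6)^2]=-0.0004224$, which is impossible for $Q\in[0,1]$.

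Theorem 3.5 is informative at the sizes of $N$ used in [11]. For $(p,H,c)=(0.5,0.5,0.2)$, we have $\psi(2)=1/3+0.2\ln3$, which gives $\theta<0.62$. Thus $B_{20}$ is within $4\times10^{-5}$ of a zero-inflated binomial mixture.

### 5.2. Testing heterogeneity against dependence

In the FB regression model, the responses $y_i\sim B_N(p_i,H_i,c_i)$, $i=1,\dots,n$, are independent given the covariates. Consider the null hypothesis that they are independent binomial mixtures whose mixing laws may depend on the covariates.

**Corollary 5.1.** *Every test of this hypothesis at level $\alpha$ has power at most $\alpha+\frac12\sum_{i=1}^n\theta_i^N$ against the FB regression model, where $\theta_i$ is the constant of Theorem 3.5 at $(p_i,H_i,c_i)$. If the covariates range over a fixed finite set on which $c_i<c_*(p_i,H_i)$, then for all large $N$ the power is at most $\alpha$, whatever the sample size.*

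*Proof.* Total variation distance is subadditive over independent coordinates, so the first claim follows from Theorem 3.5. In the second case, the FB model belongs to the null hypothesis by Theorem 4.4 i). ∎

In the second example above, no test at level $0.05$ based on 1000 counts has power above $0.09$. In the other direction, if $c>c_*$, then (4.8) and Hoeffding's inequality show that the sample mean of $D_N(y_i)$ detects the FB distribution from $e^{O(N)}$ independent counts. Above the threshold, the required sample size is therefore $e^{\Theta(N)}$.

## 6. Discussion and conclusion

We showed that the FB distribution is always exponentially close to a zero-inflated binomial mixture, and that for large $N$ exact representability changes at $c=c_*(p,H)$. The FB model remains a parsimonious family that can fit better than standard zero-inflated models. However, when it is equal or very close to a mixture, a good fit to counts with a common $N$ cannot show that the trials are dependent or that structural zeros are absent. Such conclusions need more information, such as the order of the trials or repeated counts on the same subject.

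Two questions are not settled here. Theorem 4.4 does not decide exact representability at the single value $c=c_*$. For $c_0\le c<c_*$, it gives an exact representation only for large $N$, and we do not know whether one exists for every $N$.
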